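# Learning Constant-Degree Polynomial Threshold Functions from Noisy Data and Suffix-Resampling Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Markov dependence between training examples can remove a computational barrier created by label noise. The examples follow one trajectory of a block Gibbs sampler for an unknown product distribution on $\mathbb R^n$. The updated blocks are visible, and each suffix of the coordinates is chosen as the block with at least inverse-polynomial probability. For every fixed $d$, we learn polynomial threshold functions of degree $d$ agnostically and improperly, to excess error $\epsilon$, in time polynomial in both $n$ and $1/\epsilon$. Under the same assumptions we learn (1) polynomial-weight majorities of such functions in the presence of classification noise, and (2) polynomial-weight sums of bounded monotone functions of degree-$d$ polynomials, under quadratic loss. All the results also hold with membership queries in place of the chain.

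*Keywords:* PAC Learning, Agnostic Learning, Classification Noise, Markov Chains, Polynomial Threshold Functions, Real-valued Function Learning.

## 1. Introduction

A supervised learner sees instances $x$ with labels $y$ and must predict the label of a new instance drawn from a distribution $\pi$. In the classification noise model [1], $y$ is the value of a target function, reversed with probability $\eta<\frac12$. In the agnostic model the law of $y$ given $x$ is arbitrary, and the learner must come within $\epsilon$ of the best error in a given class. Chinthalapati [5], building on Gamarnik [12], bounds the number of examples needed when the labels are noisy or real-valued and the instances follow a Markov chain. The method is to keep widely spaced examples, which are almost independent, and to minimise the error on them.

This leaves open how to find a good hypothesis efficiently, and independent examples can be the wrong ones to keep. From independent Gaussian examples, polynomial regression agnostically learns polynomial threshold functions (PTFs) of fixed degree in time $n^{\mathrm{poly}(1/\epsilon)}$ [18, 19, 25]. Time polynomial in $n$ and $1/\epsilon$ is impossible even for halfspaces, both for statistical query algorithms [7] and under lattice assumptions [8]. Dependence, on the other hand, is known to help with DNF formulas and thresholds of parities [4, 17, 26].

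In this paper we show that a simple kind of Markov dependence makes PTFs of every fixed degree agnostically learnable in time $\mathrm{poly}(n,1/\epsilon)$. The stationary distribution is an unknown product distribution. At each step the chain redraws a visible block of coordinates, and each suffix must have at least inverse-polynomial probability of being that block. Labels are independent given the instances. The learner is improper, and the exponent of its running time depends on the degree. The same algorithm learns majorities of polynomially many PTFs under classification noise, and it extends to real-valued functions.

The result goes beyond the bounds we know of even for learners with membership queries. Under the Gaussian distribution, Diakonikolas et al. [6] obtain time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$ for halfspaces, and similar bounds for concepts that depend on few directions. On the Boolean cube, Karchmer's agnostic query learner for circuits of PTFs [20] takes time $2^{\Omega(n)}$.

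The main step is an improper Goldreich–Levin theorem for the functions $e^{iQ(x)}$, where $Q$ has fixed degree and arbitrary real coefficients. The linear, quadratic and cubic theorems of [13, 30, 21] concern finite fields. For degree one our construction is a relative of the tensor-train sweep [24] and of the agnostic learner for matrix product states in [3]. Those methods need the function to have low rank when $x$ is cut into a prefix $z$ and a suffix $a$. From degree two onwards the rank can be exponential. However, the ratio $e^{iQ(z,a)}/e^{iQ(z,a')}$ has lower degree in $z$. We therefore project onto low-dimensional spaces that *vary with $z$*, and we learn how they vary by induction on the degree.

Several ingredients come from earlier work. The differencing inequality is that of Weyl and of Babai, Nisan and Szegedy [2]. Low rank with coefficients of lower order is the idea behind Tao's uniformly almost periodic functions [28]. Predictions for one block of variables serve as labels for the next in [9]. Exponentials of real linear forms are used to learn halfspaces in [10].

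## 2. Learning polynomial phases in the presence of arbitrary label noise

We first work in a setting with no Markov chain. Let $\Omega=[0,1)$ carry the uniform distribution, and divide it into $q\ge2$ equal intervals, called *cells*. A *grid function* on $\Omega^m$ is a function that depends only on the cells of the coordinates. A real grid function $Q$ has *order $d$* if it is a sum of grid functions that each depend on at most $d$ coordinates. We then call $e^{iQ}$ a *phase of order $d$*. For bounded measurable $f$, let

$$[f]_d=\sup\{\,|E[fe^{iQ}]| : Q\text{ has order }d\,\}.$$

This is a seminorm, and $[f]_d\le E|f|$. We put $\operatorname{sgn}(0)=1$. Running times count arithmetic operations and comparisons, and all polynomial bounds may depend on $d$.

A *source* on $\Omega^m$ is a conditional distribution of a label $y\in[-1,1]$ given $x$. Its regression function $f(x)=E[y\mid x]$ need not be a grid function. The learner sees only cells and labels.

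**Definition 2.1.** *Let $0\le j_1<\dots<j_k<m$, and put $j_0=0$ and $j_{k+1}=m$. A* tree example *with cuts $j_1,\dots,j_k$ is generated on the complete binary tree of depth $k$. Each node at depth $l$ independently draws the coordinates $j_l+1,\dots,j_{l+1}$. Each leaf receives the instance formed along its branch and a label from the source. The labels are independent given the instances. A* $d$-sample of size $M$ *consists of $M$ independent tree examples for every sequence of at most $d$ cuts.*

A tree example with no cuts is an ordinary labelled example. Let $S_\epsilon$ consist of $1$ and the multiples of $\epsilon$ in $[0,1]$. The following theorem is the basis of all our results.

**Theorem 2.1.** *For every fixed $d\ge0$ there is a learner $\mathcal L_d$ with the following property. Given $\epsilon,\delta\in(0,1)$ and a $d$-sample from any source on $\Omega^m$, it returns a grid function $p:\Omega^m\to[-1,1]$. With probability at least $1-\delta$,*

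$$|E[(f-p)p]|\le\epsilon,\qquad |E[(f-p)\operatorname{sgn}p]|\le\epsilon, \tag{1}$$

$$\big[(f-p)\,1\{|p|\le s\}\big]_d\le\epsilon\quad\text{for all }s\in S_\epsilon. \tag{2}$$

*The sample size, the running time and the time to evaluate $p$ are polynomial in $m$, $q$, $1/\epsilon$ and $\ln(1/\delta)$.*

Note that (1), together with (2) for $s=1$, gives

$$E[f\operatorname{sgn}p]\ge E|p|-\epsilon\ge[p]_d-\epsilon\ge[f]_d-2\epsilon.$$

Writing $\mathbb E$ for expectation over the sample and the learner's coins, we therefore have

$$\mathbb E\,E[f\operatorname{sgn}p]\ge[f]_d-2\epsilon-2\delta. \tag{3}$$

We prove the theorem by induction on $d$, passing through a weaker notion.

**Definition 2.2.** *A* weak learner of order $d$ *receives $\theta\in(0,1)$ and a $d$-sample, and returns a grid function $g$ with $|g|\le1$. If $[f]_d\ge\theta$, then $E[fg]\ge\kappa$ with probability at least $\kappa$, for a known $\kappa>0$. The sample size, the running time, the time to evaluate $g$ and $1/\kappa$ must be polynomial in $m$, $q$ and $1/\theta$.*

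The first lemma is the standard boosting argument of [11, 29], with calibration tests as in [14, 16].

**Lemma 2.1.** *If there is a weak learner of order $d$, then Theorem 2.1 holds for $d$.*

**Proof:** Let $\kappa$ correspond to $\theta=\epsilon/2$. We may assume $\kappa\le\epsilon$. Start with $p=0$ and repeat the following round.

For each $s\in S_\epsilon$, consider the source with label $\frac12(y-p(x))1\{|p(x)|\le s\}$. Run the weak learner on $\lceil\kappa^{-1}\ln(1/\delta')\rceil$ fresh samples from it, and multiply each output by $1\{|p|\le s\}$. List all these functions together with $\pm p$ and $\pm\operatorname{sgn}p$. If (1) or (2) fails then, except with probability $\delta'$, the list contains a function $g$ with $E[(f-p)g]\ge\kappa$.

Use fresh examples to estimate $E[(f-p)g]$ to within $\kappa/4$ for all listed $g$, with failure probability $\delta'$. If every estimate is below $3\kappa/4$, return $p$. Otherwise we have found $g$ with $E[(f-p)g]\ge\kappa/2$. Replace $p$ by $p+\kappa g/2$, clipped to $[-1,1]$.

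Since $|f|\le1$, an update lowers $E(f-p)^2$ by at least $\kappa^2/2-\kappa^2/4=\kappa^2/4$. Thus at most $4/\kappa^2+1$ rounds are needed, and we stop after that many in any case. Taking $\delta'=\delta\kappa^2/10$ bounds the total failure probability by $\delta$. The value $p(x)$ is computed by replaying the updates in order. ∎

**Lemma 2.2.** *Let $d\ge1$ and let $e(z,a)$ be a bounded real function on $\Omega^j\times\Omega^{m-j}$. For independent uniform $a,a'$,*

$$[e]_d^2\le E_{a,a'}\big[e(\cdot,a)\,e(\cdot,a')\big]_{d-1}.$$

**Proof:** Let $h=\exp(iQ)$ be a phase of order $d$. By the Cauchy–Schwarz inequality,

$$|E[eh]|^2\le E_z\big|E_a\,e(z,a)h(z,a)\big|^2=E_{a,a'}E_z\,e(z,a)e(z,a')\,h(z,a)\overline{h(z,a')}.$$

In $Q(z,a)-Q(z,a')$, the terms of $Q$ that involve only $z$ cancel. Every other term involves at most $d-1$ coordinates of $z$. So for fixed $a,a'$, the function $h(z,a)\overline{h(z,a')}$ is a phase of order $d-1$ in $z$. ∎

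**Lemma 2.3.** *Let $d\ge1$. If Theorem 2.1 holds for $d-1$, then there is a weak learner of order $d$.*

**Proof:** For $m=0$ a random sign is a weak learner, so let $m\ge1$. Put $r=\lceil(20m/\theta)^4\rceil$. Let $H_j$ be the real space $L^2(\Omega^{m-j})$, with inner product $\langle\cdot,\cdot\rangle$. For $z\in\Omega^j$ write $f_z=f(z,\cdot)\in H_j$, and use the same notation for other functions on $\Omega^m$. Norms of operators and matrices are operator norms.

For $j=m,m-1,\dots,0$ we construct grid functions $g_j:\Omega^m\to\{-1,0,1\}^r$ and $u_j:\Omega^m\to\mathbb R^r$. For $z\in\Omega^j$ they define operators $U_j(z):H_j\to\mathbb R^r$ and $T_j(z):H_j\to H_j$ by

$$U_j(z)\phi=E_w[u_j(z,w)\phi(w)],\qquad (T_j(z)\phi)(a)=g_j(z,a)\cdot U_j(z)\phi.$$

Let $f_j(z,\cdot)=T_j(z)f_z$. We shall keep $[f_{j+1}-f_j]_d$ small while maintaining, for all $z$,

$$\|U_j(z)\|\le2,\qquad \|T_j(z)\|\le1+\frac{m-j}{r}\le2. \tag{4}$$

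We begin with $g_m=u_m=(1,0,\dots,0)$, so that $f_m=f$ and (4) holds. Steps 1 to 4 pass from $j+1$ to $j$. The functions $g_j$ are defined everywhere, but the algorithm computes them only at a few suffixes, as explained in Step 6.

*Step 1: Moving the cut.* For $z\in\Omega^j$ and $a,w\in\Omega^{m-j}$, let

$$K_0(z,a,w)=q\,1\{a_1\text{ and }w_1\text{ lie in the same cell}\}\;g_{j+1}(z,a)\cdot u_{j+1}(z,w).$$

Define $(A(z)\phi)(a)=E_w[K_0(z,a,w)\phi(w)]$. This operator applies $T_{j+1}(z,b)$ to $\phi(b,\cdot)$ for each $b\in\Omega$, and then averages $b$ over its cell. Hence

$$\|A(z)\|\le1+(m-j-1)/r.$$

Put $v_z=A(z)f_z$, so that $\|v_z\|\le2$. Since phases are grid functions, $v(z,a)=v_z(a)$ has the same correlation with every phase as $f_{j+1}$.

*Step 2: A regularised projection.* Suppose that a grid function $g:\Omega^m\to\{-1,0,1\}^r$ is given. Let $G(z):\mathbb R^r\to H_j$ send $\xi$ to $g(z,\cdot)\cdot\xi$. Suppressing $z$, put

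$$\Gamma=G^*G,\qquad N=(I+GG^*)^{-1}.$$

Then

$$\|G\|\le\sqrt r,\quad 0\preceq N\preceq I,\quad I-N=G(I+\Gamma)^{-1}G^*,\quad \|(I+\Gamma)^{-1}G^*\|\le\tfrac12.$$

Write a suffix as $(b,c)$ with $b\in\Omega$. We have $\Gamma(z)=E_bE_c[g(z,b,c)g(z,b,c)^{\mathsf T}]$. Define also

$$\Lambda(z,b)=E_c[g(z,b,c)\,g_{j+1}(z,b,c)^{\mathsf T}].$$

From the formula for $K_0$, the operator $B=G^*A$ satisfies

$$B\phi=E_b\big[\Lambda(z,b)\,U_{j+1}(z,b)\,\phi(b,\cdot)\big]. \tag{5}$$

Draw a fresh list of independent values of $c$. Define $\hat\Gamma$ and $\hat\Lambda$ by replacing $E_c$ with the average over this list. Note that $\hat\Gamma\succeq0$. Call the list *accurate* if, for all $z$ and $b$, every entry of $\hat\Gamma-\Gamma$ and $\hat\Lambda-\Lambda$ is at most $\zeta=1/(4r^3)$ in absolute value. There are at most $2r^2q^m$ distinct entries. By Hoeffding's inequality, a list of polynomial length is accurate except with probability $1/(4mr)$.

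The algorithm will draw $mr$ lists in all. We analyse the variant in which each list is drawn conditionally on being accurate. The two versions can be coupled to coincide with probability at least $3/4$.

Now set

$$u(z,w)=(I+\hat\Gamma(z))^{-1}\hat\Lambda(z,w_1)\,u_{j+1}(z,w), \tag{6}$$

and let $U$ and $T=GU$ be the operators defined by $(g,u)$. Then $U=(I+\hat\Gamma)^{-1}\hat B$, where $\hat B$ is given by (5) with $\hat\Lambda$ in place of $\Lambda$. We have

$$\|\hat B-B\|\le2r\zeta,\qquad \|B\|\le2\sqrt r,\qquad \|(I+\hat\Gamma)^{-1}-(I+\Gamma)^{-1}\|\le r\zeta.$$

It follows that

$$\|U-(I+\Gamma)^{-1}G^*A\|\le4r^{3/2}\zeta=r^{-3/2},\qquad \|T-(I-N)A\|\le1/r. \tag{7}$$

In particular $\|U\|\le2$ and $\|T\|\le\|A\|+1/r$. So the pair $(g,u)$ satisfies (4), whatever $g$ is.

*Step 3: Learning one more direction.* The operator $A-T$ has kernel

$$K(z,a,w)=K_0(z,a,w)-g(z,a)\cdot u(z,w).$$

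The *residual* is $e_z=(A-T)f_z$, that is, $e(z,a)=E_w[K(z,a,w)f(z,w)]$. The bounds $\|U_{j+1}\|,\|U\|\le2$ give, for all $z$ and $a$,

$$E_wK(z,a,w)^2\le(2\sqrt{qr}+2\sqrt r)^2\le16qr.$$

Let $L=16qr^2$, $\bar K=K\,1\{|K|\le L\}$ and $\bar e(z,a)=E_w[\bar K(z,a,w)f(z,w)]$. Then $|\bar e-e|\le E_wK^2/L\le1/r$. With (7), this gives

$$\|\bar e_z-Nv_z\|\le2/r,\qquad \|\bar e_z\|\le3. \tag{8}$$

Draw a uniform suffix $a'\in\Omega^{m-j}$. For every sequence of at most $d-1$ cuts smaller than $j$, take fresh tree examples with those cuts followed by the cut $j$. Each parent of two leaves determines a prefix $z\in\Omega^j$. Its children are labelled examples $((z,w),y)$ and $((z,w'),y')$, which are independent given $z$. For a suffix $a$, give this parent the label

$$Y_a=L^{-2}\,y\,y'\,\bar K(z,a,w)\,\bar K(z,a',w')\in[-1,1]. \tag{9}$$

Condition on $a'$ and on everything constructed earlier. For each fixed $a$, deleting the leaves gives a $(d-1)$-sample from a source on $\Omega^j$ with regression function $L^{-2}\bar e(\cdot,a)\bar e(\cdot,a')$.

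Let $p_a$ be the output of $\mathcal L_{d-1}$ on this sample, with both parameters $\epsilon$ and $\delta$ equal to $1/(4rL^2)$. We store the tree examples and the coins, and use the same ones for every $a$. Define

$$\chi(z,a)=\operatorname{sgn}p_a(z).$$

This is a grid function, because $\bar K$ is one. Let $\mathbb E'$ denote expectation over $a'$, the new examples and the new coins. Applying (3) for each pair $a,a'$, and then Lemma 2.2, we obtain

$$\mathbb E'E_z\big[\bar e(z,a')\langle\bar e_z,\chi_z\rangle\big]\ge E_{a,a'}[\bar e(\cdot,a)\bar e(\cdot,a')]_{d-1}-\frac1r\ge[\bar e]_d^2-\frac1r. \tag{10}$$

*Step 4: The potential.* Start with $g=0$ and perform $r$ rounds. In round $t$, apply Steps 2 and 3 to the current $g$, and then make $\chi$ the $t$-th component of $g$. Finally choose one round uniformly at random, and let $(g_j,u_j)$ be the pair $(g,u)$ from Step 2 of that round.

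Consider $\Phi=E_z\langle v_z,N(z)v_z\rangle$, which lies in $[0,4]$. A round adds $\chi_z\chi_z^*$ to $GG^*$. By the Sherman–Morrison formula, it lowers $\Phi$ by

$$E_z\frac{\langle Nv_z,\chi_z\rangle^2}{1+\langle\chi_z,N\chi_z\rangle}\ge\frac12E_z\langle Nv_z,\chi_z\rangle^2.$$

Let $\Delta$ be the $\mathbb E'$-expectation of this decrease. By (8), $\mathbb E'E_z\,\bar e(z,a')^2\le9$. So by the Cauchy–Schwarz inequality and (8) again, the left side of (10) is at most

$$3\big(\mathbb E'E_z\langle\bar e_z,\chi_z\rangle^2\big)^{1/2}\le3\big(\sqrt{2\Delta}+2/r\big).$$

Hence $[\bar e]_d^2\le3\sqrt{2\Delta}+7/r$ in every round.

The expectations of $\Delta$ over the $r$ rounds sum to at most $4$. For the randomly chosen round, Jensen's inequality therefore gives

$$\mathbb E[\bar e]_d^2\le3\sqrt{8/r}+7/r\le16/\sqrt r.$$

For that round $e=v-f_j$, and Step 1 shows that $[f_{j+1}-f_j]_d=[e]_d\le[\bar e]_d+1/r$. Thus

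$$\mathbb E[f_{j+1}-f_j]_d\le5r^{-1/4}. \tag{11}$$

*Step 5: The weak hypothesis.* Summing (11) over $j$ gives $\mathbb E[f-f_0]_d\le\theta/4$. By Markov's inequality and the coupling in Step 2, with probability at least $1/4$ the actual algorithm satisfies both (4) and $[f-f_0]_d\le\theta/2$.

Suppose that this happens and that $[f]_d\ge\theta$. Write $u_{0,k}$ for the components of $u_0$. Since $f_0(x)=g_0(x)\cdot E[u_0f]$,

$$\theta/2\le[f_0]_d\le\sup|f_0|\le\sum_{k=1}^r|E[u_{0,k}f]|.$$

So some $k$ has $|E[u_{0,k}f]|\ge\theta/(2r)$. By (4), $E\,u_{0,k}^2\le4$. Discarding the values of $u_{0,k}$ that exceed $L_0=16r/\theta$ in absolute value changes this correlation by at most $4/L_0=\theta/(4r)$. The algorithm returns

$$\pm L_0^{-1}u_{0,k}\,1\{|u_{0,k}|\le L_0\},$$

with $k$ and the sign chosen at random. With probability at least $1/(8r)$, its correlation with $f$ is at least $\theta^2/(64r^2)$.

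*Step 6: Running time.* Call the function $\chi(\cdot,a)$ from round $t$ at cut $j$ the *row* $(j,t,a)$. A computed row is the sign of an output of $\mathcal L_{d-1}$. It can therefore be evaluated in polynomial time without reference to any other row.

Call a suffix an *anchor* if it is one of the $a'$ in Step 3, or if it is $(b,c)$ with $b$ any cell and $c$ in a list from Step 2. There are polynomially many anchors. The algorithm computes and stores rows only for anchors and their suffixes.

The matrices $\hat\Gamma$ and $\hat\Lambda$ involve only such rows. By (6), a value of $u$ is a product of at most $2m$ matrices, evaluated at the prefixes of its argument and applied to a fixed vector. It is thus computed in polynomial time from stored rows.

It remains to compute the rows of a new anchor. In the labels (9) for a given round, the values of $u$ and $u_{j+1}$ and the factor involving $a'$ do not depend on $a$. They are computed once, during that round. The rest of $Y_a$ involves only the rows $(j,t',a)$ with $t'<t$ and the rows at cut $j+1$ for the suffix $(a_2,a_3,\dots)$. We therefore treat the suffixes of the anchor from shortest to longest, and the rounds in order. This takes at most $mr$ calls of $\mathcal L_{d-1}$ on stored examples.

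The number of calls and all their parameters are polynomial in $m$, $q$ and $1/\theta$. So are the sample size and the time to evaluate $u_0$. ∎

**Proof of Theorem 2.1:** Since $[f]_0=|Ef|$, a random constant sign is a weak learner of order $0$. Now apply Lemmas 2.1 and 2.3 alternately. ∎

## 3. Learning threshold functions from noisy examples generated by a Markov chain

Let $\pi=\pi_1\times\dots\times\pi_n$ be an unknown product distribution on $\mathbb R^n$. The initial state $x_0$ is arbitrary. At time $t$ a block $B_t\subseteq\{1,\dots,n\}$ is drawn from a fixed distribution, independently of the past. The coordinates in $B_t$ are redrawn independently from their marginals, which gives $x_t$. The learner sees $(B_t,x_t,y_t)$. The labels $y_t\in[-1,1]$ are independent given the blocks and states, and each follows a fixed but arbitrary conditional law given $x_t$. Deterministic labels are allowed.

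**Definition 3.1.** *This process is a* $\lambda$-suffix-resampling chain *if $\Pr(B_t=\{j+1,\dots,n\})\ge\lambda$ for every $0\le j<n$.*

The chain is reversible with stationary distribution $\pi$, and we assume that $\lambda>0$ is known. Redrawing a uniformly random suffix gives $\lambda=1/n$. Redrawing a uniformly random interval gives $\lambda\ge1/n^2$.

A chain that changes one coordinate at a time can also be used. In the lamplighter walk, a visible pointer moves left or right on $\{1,\dots,n\}$ with equal probability and stays put when blocked. After each move the coordinate under it is redrawn. Between successive visits to site $n$ the walk redraws a suffix. By the gambler's ruin formula, that suffix contains a given $k<n$ with probability $1/(2(n-k))$. Observed at these visits, the walk is therefore a suffix-resampling chain with $\lambda=1/(2n^2)$. Each wait for a visit lasts $O(n^2\ln(2/\delta))$ steps except with probability $\delta$.

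Tree examples for $\pi$ are defined as in Definition 2.1, with coordinate $i$ drawn from $\pi_i$. Roch [26] used the cyclic walk to obtain pairs of examples that share a block of coordinates. The next lemma does the same for trees.

**Lemma 3.1.** *For fixed $d$, a $d$-sample of size $M$ can be extracted from a trajectory of length polynomial in $M$, $n$, $1/\lambda$ and $\ln(1/\delta)$, except with probability $\delta$.*

**Proof:** Fix cuts $j_1<\dots<j_k$ with $k\le d$, and list the $2^k$ leaves from left to right. Assign the block $\{1,\dots,n\}$ to the first leaf. Assign to each later leaf the block $\{j_l+1,\dots,n\}$, where $l-1$ is the depth of its last common ancestor with the preceding leaf.

Divide the trajectory into windows of $2^k$ steps. Independently for each window, the blocks follow this pattern with probability at least $\lambda^{2^d}$. The examples in such a window form a tree example with the given cuts. Since the window starts by redrawing every coordinate, these tree examples are independent given the blocks. Use a separate part of the trajectory for each of the at most $(n+1)^d$ sequences of cuts, and apply a Chernoff bound. ∎

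Let $\mathrm{PTF}_d$ be the class of functions $\operatorname{sgn}P(x)$, where $P$ is a real polynomial of degree at most $d$. To relate these functions to phases, we use the following classical result [23].

**Lemma 3.2 (Muroga, Toda and Takasu).** *Every linear threshold function of $D$ Boolean variables has a representation in which the weights and the threshold are integers of absolute value $2^{O(D\log D)}$.*

Let $F_i$ be the distribution function of $\pi_i$ and $F_i^{-1}$ its quantile function. If $v$ is uniform on $\Omega^n$, then $F^{-1}(v)=(F_i^{-1}(v_i))_i$ has distribution $\pi$.

**Lemma 3.3.** *There is an absolute constant $C\ge1$ such that, for every $h\in\mathrm{PTF}_d$ and every measurable $\phi:\Omega^n\to[-2,2]$,*

$$\big|E[\phi(v)\,h(F^{-1}(v))]\big|\le C(nq+1)^{2d}[\phi]_d+\frac{8dn}{q}.$$

**Proof:** *Step 1: Rounding.* Let $h=\operatorname{sgn}P$ and $\tilde h=h\circ F^{-1}$. On a line parallel to an axis, $P$ vanishes identically or has at most $d$ roots. The quantile functions are monotone. Hence each such line in $\Omega^n$ splits into at most $2d+1$ intervals on which $\tilde h$ is constant. So $\tilde h$ is constant on all but at most $2d$ cells of the line.

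For an independent uniform $\sigma\in(0,1)^n$, let $v^\sigma_i=(\lfloor qv_i\rfloor+\sigma_i)/q$. Change $v$ into $v^\sigma$ one coordinate at a time. Each change alters $\tilde h$ with probability at most $2d/q$. So for some fixed $\sigma$,

$$\Pr\big(\tilde h(v)\ne\tilde h(v^\sigma)\big)\le2dn/q.$$

Replacing $\tilde h(v)$ by $\tilde h(v^\sigma)$ thus changes the expectation by at most $8dn/q$. Moreover $\tilde h(v^\sigma)=\operatorname{sgn}Q(v)$, where $Q(v)=P(F^{-1}(v^\sigma))$ is a grid function of order $d$.

*Step 2: Expansion in phases.* The function $Q$ is a linear combination of $D\le(nq+1)^d$ indicators, each specifying the cells of at most $d$ coordinates. By Lemma 3.2 we may assume that $Q$ is integer-valued and that $|Q|<R/2$, for an integer $R$ with $\ln R=O(D^2)$.

For $0<k<R$, the $k$-th Fourier coefficient of the indicator of an interval in $\mathbb Z/R\mathbb Z$ has modulus at most $1/(2\min(k,R-k))$. Therefore

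$$\operatorname{sgn}Q=\sum_{k=0}^{R-1}c_k\,e^{2\pi ikQ/R},\qquad \sum_k|c_k|=O(\ln R)=O(D^2).$$

Each exponential is a phase of order $d$, and the lemma follows. ∎

From now on $E_\pi$ and $\Pr_\pi$ refer to a fresh example $(x,y)$ with $x\sim\pi$. The predictors below use auxiliary random numbers to split atoms of $\pi$, and $E_\pi$ and $\Pr_\pi$ also average over these. We remove this randomness at the end of the section.

**Theorem 3.1.** *Fix $d\ge1$. Given $\epsilon,\delta\in(0,1)$ and one trajectory of a $\lambda$-suffix-resampling chain for an unknown product distribution, a learner can find a predictor $p$ with values in $[-1,1]$ such that, with probability at least $1-\delta$,*

$$|E_\pi[(y-p)p]|\le\epsilon,\qquad |E_\pi[(y-p)\operatorname{sgn}p]|\le\epsilon, \tag{12}$$

$$\big|E_\pi[(y-p)\,1\{|p|\le s\}\,h]\big|\le\epsilon\quad\text{for all }h\in\mathrm{PTF}_d,\ s\in S_\epsilon. \tag{13}$$

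*The length of the trajectory, the running time and the time to evaluate $p$ are polynomial in $n$, $1/\lambda$, $1/\epsilon$ and $1/\delta$.*

**Proof:** Suppose first that the $F_i$ are known. Whenever coordinate $i$ is drawn and takes a value $b$, draw an independent uniform $\xi\in[0,1]$ and put

$$v_i=F_i(b-)+\xi\,\big(F_i(b)-F_i(b-)\big). \tag{14}$$

Then $v_i$ is uniform and $F_i^{-1}(v_i)=b$ almost surely [27]. Lemma 3.1 thus supplies, except with probability $\delta/4$, a $d$-sample from the source on $\Omega^n$ that labels $v$ as the chain labels $F^{-1}(v)$.

Take $q=\lceil32dn/\epsilon\rceil$ and $\epsilon_0=\epsilon/\lceil4C(nq+1)^{2d}\rceil$, so that $S_\epsilon\subseteq S_{\epsilon_0}$. Run $\mathcal L_d$ with parameters $\epsilon_0$ and $\delta/4$. To predict at a new instance, apply (14) and then the output of $\mathcal L_d$. By Theorem 2.1 and Lemma 3.3, (12) and (13) hold with $\epsilon/2$ on the right.

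If the $F_i$ are unknown, first estimate them from separate examples in which every coordinate was redrawn. By the Dvoretzky–Kiefer–Wolfowitz inequality [22], $O(\zeta^{-2}\ln(8n/\delta))$ such examples make all the empirical distribution functions uniformly $\zeta$-accurate, except with probability $\delta/4$. Use them in (14). The cell of $v_i$ can then be wrong only if $v_i$ is within $\zeta$ of a cell boundary, which has probability at most $2q\zeta$.

Let $J\ge n$ bound the number of coordinate values that $\mathcal L_d$ reads. This number does not depend on $\zeta$. Take $\zeta=\epsilon\delta/(16qJ)$. Except with probability $\delta/4$, the learner $\mathcal L_d$ receives the same input as it would with the true $F_i$. At a new instance the two predictors then differ with probability at most $2nq\zeta\le\epsilon/8$. The integrands in (12) and (13) lie in $[-2,2]$, so each expectation changes by at most $\epsilon/2$. ∎

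We can now state the main result.

**Theorem 3.2.** *Fix $d\ge1$ and let the labels lie in $\{-1,1\}$. From one trajectory of a $\lambda$-suffix-resampling chain for an unknown product distribution on $\mathbb R^n$, a learner can find in time $\mathrm{poly}(n,1/\lambda,1/\epsilon,1/\delta)$ a classifier $g$ such that, with probability at least $1-\delta$,*

$$\Pr\nolimits_\pi(g(x)\ne y)\le\inf_{h\in\mathrm{PTF}_d}\Pr\nolimits_\p(h(x)\ne y)+\epsilon.$$

**Proof:** Let $g=\operatorname{sgn}p$, with $p$ from Theorem 3.1. For $h\in\mathrm{PTF}_d$, (12) and (13) with $s=1$ give

$$E_\pi[yg]\ge E_\pi|p|-\epsilon\ge E_\pi[ph]-\epsilon\ge E_\pi[yh]-2\epsilon.$$

The error of $g$ is $(1-E_\pi[yg])/2$, and likewise for $h$. ∎

Theorem 3.2 needs no margin and no bound on the coefficients. When the noise rate is bounded away from $\frac12$, we can learn a much larger class.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let the target be*

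$$t(x)=\operatorname{sgn}\Big(\sum_kc_kh_k(x)\Big),\qquad h_k\in\mathrm{PTF}_d,\quad c_k\in\mathbb Z,\quad\sum_k|c_k|\le W.$$

*Suppose that the label of $x$ differs from $t(x)$ with probability $\eta(x)\le\eta<\frac12$. Given $W$, a learner can find in time $\mathrm{poly}(n,W,1/\lambda,1/\epsilon,1/\delta)$ a classifier $g$ with $\Pr_\pi(g(x)\ne y)\le\eta+\epsilon$, with probability at least $1-\delta$.*

*If $\eta(x)=\eta$ for all $x$, and a bound $\eta\le\eta_b<\frac12$ is known, the learner can achieve $\Pr_\pi(g(x)\ne t(x))\le\epsilon$. The time is then also polynomial in $1/(1-2\eta_b)$.*

**Proof:** Put $\alpha=\epsilon/2$ and $\mu=1-2\eta$. Apply Theorem 3.1 with accuracy $\epsilon_1=\alpha^2/(2W+1)$, and let $g=\operatorname{sgn}p$. The function $V=1+2\sum_kc_kh_k$ satisfies $tV\ge1$. It is a combination of members of $\mathrm{PTF}_d$ with total weight at most $2W+1$.

We claim that $E_\pi|p|\ge\mu-3\alpha$. This is clear if $\mu<2\alpha$. Otherwise choose $s\in S_{\epsilon_1}$ with $\mu-2\alpha\le s\le\mu-\alpha$. Since $t(x)E[y\mid x]\ge\mu$, we have $(E[y\mid x]-p)V\ge\alpha$ whenever $|p|\le s$. By (13),

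$$\alpha\Pr\nolimits_\pi(|p|\le s)\le E_\pi[(y-p)1\{|p|\le s\}V]\le\alpha^2.$$

Hence $E_\pi|p|\ge s(1-\alpha)\ge\mu-3\alpha$, as claimed.

By (12), $E_\pi[yg]\ge\mu-4\alpha$, which gives the first assertion. For a constant noise rate,

$$\Pr\nolimits_\pi(g\ne y)=\eta+(1-2\eta)\Pr\nolimits_\pi(g\ne t).$$

The second assertion follows on replacing $\epsilon$ by $(1-2\eta_b)\epsilon$. ∎

Theorem 3.3 covers every set defined by $k$ simultaneous polynomial inequalities of degree $d$, with $W=2k$. On $\{0,1\}^n$ it covers depth-three threshold circuits with polynomial total weight at the top, arbitrary weights in the middle and bottom fan-in $d$. Lower bounds for circuits of this shape go back to Håstad and Goldmann [15].

Two remarks apply to this section and the next. First, the chain is used only to obtain tree examples. A learner that can draw from $\pi$ and ask for the label of any instance can build them directly. The theorems therefore hold with non-adaptive membership queries in place of the chain.

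Secondly, the hypotheses can be made deterministic at an extra cost of $O(\epsilon)$ in the loss. Their only randomness is the vector of values $\xi$ in (14). The losses lie in $[0,4]$. By Markov's inequality, a random fixed vector has loss at most the average plus $\epsilon$ with probability at least $\epsilon/5$. It suffices to try $O(\epsilon^{-1}\ln(2/\delta))$ vectors and keep the best on a validation sample.

## 4. Agnostic learning of real-valued functions

We now let the labels take any values in $[-1,1]$ and use the quadratic loss

$$er_\pi(h)=E_\pi[(h(x)-y)^2].$$

Let $\mathcal N_{d,W}$ be the class of finite sums

$$h(x)=\sum_kc_k\,\varphi_k(P_k(x)),\qquad\sum_k|c_k|\le W,$$

where each $P_k$ is a polynomial of degree at most $d$ and each $\varphi_k:\mathbb R\to[-1,1]$ is monotone. These are two-layer networks with polynomial inputs to the hidden units. The width and the coefficients of the $P_k$ are unrestricted. The activations are unknown and may be discontinuous.

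**Theorem 4.1.** *Fix $d\ge1$. Given $W$ and one trajectory of a $\lambda$-suffix-resampling chain for an unknown product distribution on $\mathbb R^n$, a learner can find in time $\mathrm{poly}(n,W,1/\lambda,1/\epsilon,1/\delta)$ a predictor $p$ such that, with probability at least $1-\delta$,*

$$er_\pi(p)\le\inf_{h\in\mathcal N_{d,W}}er_\pi(h)+\epsilon.$$

**Proof:** Apply Theorem 3.1 with accuracy $\epsilon_1=\epsilon/(2W+2)$. For monotone $\varphi$ with values in $[-1,1]$,

$$\varphi(P(x))=\frac12\int_{-1}^1\operatorname{sgn}\big(\varphi(P(x))-\tau\big)\,d\tau.$$

The set $\{\varphi\ge\tau\}$ is empty, the whole line, or an open or closed half-line. So each integrand, or its negative, belongs to $\mathrm{PTF}_d$. By (13) with $s=1$, every $h\in\mathcal N_{d,W}$ satisfies $|E_\pi[(y-p)h]|\le W\epsilon_1$. Using (12) as well,

$$er_\pi(h)-er_\pi(p)=E_\pi[(p-h)^2]+2E_\pi[(y-p)(p-h)]\ge-2(W+1)\epsilon_1=-\epsilon.$$

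∎

**Corollary 4.1.** *If, in addition, $E[y\mid x]=h(x)$ for some $h\in\mathcal N_{d,W}$, then $E_\pi[(p-h)^2]\le\epsilon$ with probability at least $1-\delta$.*

**Proof:** In this case $er_\pi(p)=er_\pi(h)+E_\pi[(p-h)^2]$. ∎

## 5. Conclusions

For suffix-resampling chains with a product stationary distribution, we have shown that polynomial threshold functions of every fixed degree can be learned agnostically in time polynomial in the dimension, the inverse accuracy and $1/\lambda$. One algorithm gives this result, learns majorities of such functions under classification noise, and handles real-valued labels. It relies on the closely spaced examples that subsampling discards.

The exponents are large and grow at least exponentially with the degree, and the hypotheses are not themselves polynomial threshold functions. The proof also needs nested blocks of updates. It does not cover the walk that updates one independently chosen coordinate at each step.
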